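# THE SPEED OF GLIVENKO–CANTELLI CONVERGENCE IN PROKHOROV'S METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every probability measure on a separable metric space and every $n$, we determine the mean Prokhorov error of the empirical measure, up to absolute constant factors and an additive $1/n$. The answer involves a Brownian bridge divided by a discrete perimeter. The error is $O(n^{-1/2})$ if and only if the bridge is bounded on the functions of bounded oscillation and total slope. A law of the iterated logarithm then holds, and so does a limit law if the bridge is also continuous there. An isoperimetric inequality of dimension $k$ alone gives the speed $n^{-1/2}$ for $k<2$ and $(\log n/n)^{1/k}$ for $k>2$.

Fix a Borel probability measure $\mu$ on a separable metric space $(S,d)$, and write $\mu_n$ for the empirical measure of independent points $X_1,\dots,X_n$ with law $\mu$. With $A^r=\{x:d(x,A)<r\}$, Prokhorov's metric is

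$$\rho(\nu,\mu)=\inf\{r>0:\ \nu(A)\le\mu(A^r)+r\ \text{ for all Borel }A\}.$$

Dudley [6] showed that covering numbers of order $\epsilon^{-k}$ give $E\rho(\mu_n,\mu)=O(n^{-1/(k+2)})$. This is attained by products of Cantor measures but not by Lebesgue measure on $[0,1]$, where the speed is $n^{-1/2}$ and comes from the central limit theorem. He left open what governs the speed in general, how far the link with the central limit theorem extends, and what happens with probability 1. Our answers to these questions use one quantity: the $\mu$-Brownian bridge $G$, evaluated on a set and divided by the size of its boundary.

In Section 3 we prove, for all $S$, $\mu$ and $n$ and with absolute constants, that

$$E\rho(\mu_n,\mu)+\frac1n\ \asymp\ \inf\Big\{\epsilon+\frac1n\Big(1+\sum_{i=1}^m e^{-n\mu(S_i)/16}\Big)+\frac1{\sqrt n}\,E\max_A\frac{|G(A)|}{1+\mu(A^\epsilon\setminus A)/\epsilon}\Big\}.$$

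The infimum is over $\epsilon>0$ and disjoint sets $S_1,\dots,S_m$ of diameter at most $\epsilon$ which cover all but mass $\epsilon$, and $A$ runs over their unions. Discarding the boundary term gives back Dudley's bound. The last expectation is not a closed form, but by the majorizing measure theorem [20] it is equivalent to a deterministic chaining functional.

In Sections 4 and 5 we consider

$$Z=\sup\Big\{|G(f)|:\ f\text{ Lipschitz},\ \operatorname{osc}f+\int|\nabla f|\,d\mu\le1\Big\}.$$

For every $\mu$, exactly one of two things happens.

- $Z=\infty$ a.s., and $\sqrt n\,\rho(\mu_n,\mu)\to\infty$ in probability.
- $Z<\infty$ a.s., $E\rho(\mu_n,\mu)=O(n^{-1/2})$, and the law of the iterated logarithm holds with an explicit constant.

In the second case $\sqrt n\,\rho(\mu_n,\mu)$ converges in law to $Z$ if $G$ is also continuous on this class. We do not prove a limit law without continuity.

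In Section 6 we assume only an isoperimetric inequality of dimension $k$. For $k>2$ we obtain the bound $(\log n/n)^{1/k}$, even for the $\infty$-Wasserstein distance. For $k<2$ we obtain the speed $n^{-1/2}$ and both limit theorems. For $k=2$ our bound is $n^{-1/2}(\log n)^{3/2}$, which we do not claim is sharp.

Earlier sharp results concern particular spaces. Kersting [12] studied $\rho$ on the line. Lebesgue measure on the cube was treated by Massart [17] and Yukich [22], and is governed by the matching theorems of Leighton and Shor [16] and Shor and Yukich [19]. García Trillos and Slepčev [8] extended these theorems to densities bounded above and below on Lipschitz domains. For other metrics, criteria for the speed $n^{-1/2}$ on the line are due to Giné and Zinn [9] and Bobkov and Ledoux [2]; see [21] for Wasserstein exponents in general spaces.

The ratio of noise to perimeter goes back in the plane to [16], and is studied in [4] and [5]. Proposition 4.3 is an analogue of Peyre's comparison of transport distances with dual Sobolev norms [18]. Lemma 6.2 draws on the use of auxiliary metrics in [15] and [11].

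## 2. Notation and preliminary lemmas.

Constants $C,c>0$ may change from line to line, and are absolute unless subscripts say otherwise. Balls $B(x,r)$ are open, $\mu(f)=\int f\,d\mu$, and $\|f\|_p$ is the norm in $L^p(\mu)$. Let $W$ be the isonormal process on $L^2(\mu)$, and put $G(f)=W(f-\mu(f))$ and $G(A)=G(1_A)$. Gaussian suprema are taken over countable dense subsets.

We use symmetrization, the contraction principle and the Sudakov–Fernique inequality as in [14]. By the last of these, a linear contraction of $L^2(\mu)$ applied to the index set does not increase $E\sup|W(f)|$.

An *$\epsilon$-partition* is a Borel partition $S_0,S_1,\dots,S_m$ of $S$ with $\mu(S_0)\le\epsilon$ and $\operatorname{diam}S_i\le\epsilon$ for $i\ge1$. Its members are called cells, and $S_0$ may be empty. We write $\Pi$ for conditional expectation given the partition, ignoring null cells. Put

$$\lambda_i=n\mu(S_i),\qquad N_i=n\mu_n(S_i),\qquad \tau_b=1+\sum_{i=1}^m e^{-b\lambda_i},\qquad h_a=\sum_{i=0}^m\big(a\mu(S_i)-\mu_n(S_i)\big)_+ .$$

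Nonincreasing functions of the numbers of sample points in two disjoint sets are nonpositively correlated. Chernoff's bound gives $\Pr(N_i\le a\lambda_i)\le e^{-(1-a)^2\lambda_i/2}$. Hence, for $\frac12\le a<1$ and $b=(1-a)^2/4$,

$$E(nh_a)\le C_a\tau_b,\qquad \operatorname{Var}(nh_a)\le C_a\tau_b. \tag{1}$$

Both $x_+$ and $\sqrt{x_+}$ are at most $2^x$, and $E2^{N_i}\le e^{\lambda_i}$. So

$$E(N_i-2\lambda_i)_+\le e^{-\lambda_i/3},\qquad E\sqrt{(N_i-2\lambda_i)_+}\le e^{-\lambda_i/3}. \tag{2}$$

**2.1. LEMMA.** *If $T$ is a finite sum of pairwise nonpositively correlated indicators and $\Pr(T\le t)>\frac12$, then $ET\le8+2t$.*

PROOF. We have $\operatorname{Var}T\le ET$. If $ET\ge8$, Chebyshev's inequality gives $\Pr(T\ge ET/2)\ge\frac12$, and this event must meet $\{T\le t\}$. ∎

**2.2. LEMMA.** *Let $L$ be a Borel set with $\inf_{x\notin L}\mu(B(x,R))>0$. There are points $x_1,\dots,x_m\notin L$ and a Borel partition with $S_0\subset L$ and $B(x_i,R)\subset S_i\subset B(x_i,2R)$ for $i\ge1$.*

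PROOF. Take a maximal subset of $S\setminus L$ with mutual distances at least $2R$. It is finite by the hypothesis. Assign each point at distance less than $2R$ from it to a nearest member, and put the remaining points in $S_0$. ∎

**2.3. LEMMA.** *Let $\mathcal F$ be a class of functions which are constant on each cell and have oscillation at most 1. Put $\alpha=E\sup_{\mathcal F}|(\mu_n-\mu)(f)|$ and $\alpha'=n^{-1/2}E\sup_{\mathcal F}|G(f)|$. Then*

$$\alpha\le C(\alpha'+\tau_{1/16}/n),\qquad \alpha'\le C(\alpha+\tau_{1/16}/n).$$

PROOF. On $\mathbb R^{m+1}$ define

$$\|y\|=\sup_{\mathcal F}\Big|\sum_i y_i\big(f(S_i)-\mu(f)\big)\Big|\le\sum_i|y_i|.$$

With independent standard normal $g_i$ we have $n\alpha'=E\|(\sqrt{\lambda_i}\,g_i)\|$. Attach an independent sign to each sample point, and let $Y_i$ be the sum of the signs in $S_i$. By symmetrization, $E\|Y\|$ is within a factor 2 of $n\alpha$.

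Now $E\|Y\|\le CE\|(\sqrt{N_i}\,g_i)\|$ and $\sqrt{N_i}\le\sqrt{2\lambda_i}+\sqrt{(N_i-2\lambda_i)_+}$. The contraction principle and (2) give the first inequality.

For the second, realize the signs in $S_i$ as the signs of independent standard normal variables with sum $\sqrt{N_i}\,g_i$. Given $N_i\ge1$ and $g_i$, each of these has mean $g_i/\sqrt{N_i}$ and variance at most 1. So the conditional mean of $Y_i$ is $y_i\operatorname{sgn}g_i$, where $y_i$ depends only on $N_i$ and $|g_i|$, and

$$y_i\ge\tfrac12\min\big(|g_i|\sqrt{N_i},\,N_i\big).$$

If $N_i\ge\lambda_i/2$ and $g_i^2\le\lambda_i$, then $|g_i|\sqrt{\lambda_i}\le4y_i$. Jensen's inequality and the contraction principle now give

$$n\alpha'\le4E\|Y\|+\sum_i\sqrt{\lambda_i}\,E\big[|g_i|;\ N_i<\lambda_i/2\text{ or }g_i^2>\lambda_i\big].$$

The $i$th term of the sum is at most $\sqrt{\lambda_i}(e^{-\lambda_i/8}+e^{-\lambda_i/2})\le Ce^{-\lambda_i/16}$. ∎

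For a bounded Lipschitz function $f$ let

$$|\nabla f|(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{d(x,y)},\qquad V(f)=\int|\nabla f|\,d\mu,$$

with $|\nabla f|=0$ at isolated points. Put $f^r(x)=\sup_{B(x,r)}f$. Then $\{f^r>t\}=\{f>t\}^r$, and by Fatou's lemma

$$\limsup_{r\downarrow0}\mu(f^r-f)/r\le V(f). \tag{3}$$

Given a Borel set $A$ and $0<r'<r$, there is a Lipschitz function $f$ with

$$1_A\le f\le1_{A^r},\qquad V(f)\le\mu(A^r\setminus A)/r'. \tag{4}$$

To obtain it, let $f$ fall linearly from 1 to 0 as $d(x,A)$ crosses a closed interval of length $r'$ inside $(0,r)$.

## 3. The order of the mean error.

For an $\epsilon$-partition let

$$\gamma=E\max_A\frac{|G(A)|}{1+\mu(A^\epsilon\setminus A)/\epsilon},\qquad \Delta=\max_A\frac{|(\mu_n-\mu)(A)|}{1+\mu(A^\epsilon\setminus A)/\epsilon},$$

where $A$ runs over the unions of cells other than $S_0$. Define

$$\Psi_n(\mu,b)=\inf\big\{\epsilon+\tau_b/n+\gamma/\sqrt n\big\},$$

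the infimum being over all $\epsilon>0$ and all $\epsilon$-partitions.

**3.1. THEOREM.** *For every $\mu$, every $n\ge1$ and $0<b\le1/16$,*

$$c_b\,\Psi_n(\mu,b)\le E\rho(\mu_n,\mu)+1/n\le C\,\Psi_n(\mu,b).$$

PROOF. *Upper bound.* Fix an $\epsilon$-partition and a Borel set $F$. Let $A_0$ be the union of the cells $S_i$, $i\ge1$, which meet $F$, and let $A_{j+1}$ be the union of those which meet $A_j^\epsilon$. Put $J=\lfloor2\Delta/\epsilon\rfloor+1$ and $v=\mu(A_J\setminus A_0)$.

Some $j<J$ has $\mu(A_{j+1}\setminus A_j)\le v/J$, and therefore $\mu(A_j^\epsilon\setminus A_j)\le v/J+\epsilon$. For this $j$ we get $(\mu_n-\mu)(A_j)\le2\Delta+v/2$. Hence

$$\mu_n(A_0)-\mu(A_J)=(\mu_n-\mu)(A_j)-\mu_n(A_j\setminus A_0)-\mu(A_J\setminus A_j)\le2\Delta+h_{1/2}.$$

Since $F\subset A_0\cup S_0$ and $A_J\subset F^{(2J+2)\epsilon}$, it follows that

$$\rho(\mu_n,\mu)\le4\Delta+4\epsilon+h_{1/2}+\mu_n(S_0).$$

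Take expectations, and use (1) and Lemma 2.3.

*Lower bound.* Let $r=100E\rho(\mu_n,\mu)+1/n$. The event $\Omega=\{\rho(\mu_n,\mu)<r\}$ has probability at least $0.99$. On $\Omega$, for all Borel $A$,

$$\mu(A)\le\mu_n(A^r)+r,\qquad \mu_n(A)\le\mu(A^r)+r. \tag{5}$$

Let $L=\{x:\mu(B(x,r))<1/(2n)\}$, and let $A$ consist of the points of $L$ at distance at least $r$ from the sample. Each point of $L$ lies in $A$ with probability at least $\frac12$, while $\mu(A)\le r$ on $\Omega$. Thus $\mu(L)/2\le r+\mu(L)/100$, and $\mu(L)\le3r$.

Put $J=\lceil2/b^2\rceil+2$ and apply Lemma 2.2 with $R=Jr$. This gives an $\epsilon$-partition with $\epsilon=5R$. We must bound its $\tau_b$ and $\gamma$.

Fix $i\ge1$ with $\mu(S_i)\le\frac12$, and put $a_j=n\mu(B(x_i,jr))$. Then $\frac12\le a_1\le\dots\le a_J\le\lambda_i$. We claim that, for some $j=j_i<J$, the event

$$H_i=\big\{B(x_i,(j+1)r)\text{ contains at most }a_j-\tfrac12\text{ sample points}\big\}$$

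has probability at least $c_be^{-b\lambda_i}$.

If $a_2\le b\lambda_i/2+4/b^2$, take $j=1$. The ball is empty with probability at least $e^{-2a_2}$, which suffices.

Otherwise choose $2\le j<J$ with $a_{j+1}-a_j\le\lambda_i/(J-2)\le ba$, where $a=a_{j+1}\ge4/b^2$. The number $N$ of sample points in the ball is binomial with mean $a$, and $H_i\supset\{N\le(1-b)a-\frac12\}$. Under the binomial law with mean $(1-2b)a$, this last event has probability at least $\frac12$ by Chebyshev's inequality. The likelihood ratio of that law to the law of $N$ has second moment at most $e^{8b^2a}\le e^{b\lambda_i}$. The Cauchy–Schwarz inequality gives $\Pr(H_i)\ge e^{-b\lambda_i}/4$, proving the claim.

Let $T$ count the events $H_i$ which occur. Apply the first inequality in (5) to the union of the corresponding balls $B(x_i,j_ir)$. This shows that $T\le2nr$ on $\Omega$. At most one cell has mass above $\frac12$, so Lemma 2.1 gives $\tau_b\le C_bnr$.

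Next put $U=\mu_n(S_0)+n^{-1}\sum_{i\ge1}(N_i-2\lambda_i)_+$. By (2), $EU\le C_br$. Let $A$ be a union of cells other than $S_0$. Every cell $S_i$, $i\ge1$, which meets $A^r\setminus A$ lies in $A^\epsilon\setminus A$. Hence $\mu_n(A^r\setminus A)\le U+2\mu(A^\epsilon\setminus A)$. By (5), $\Delta\le r+U+2\epsilon$ on $\Omega$, and so $\Pr(\Delta>C_br)\le1/50$.

We now use Hoffmann-Jørgensen's inequality [14, Proposition 6.8]: a sum $\Sigma$ of independent symmetric vectors of norm at most 1, with $\Pr(\|\Sigma\|>t)\le1/24$, satisfies $E\|\Sigma\|\le6+6t$. Apply it to $n(\mu_n-\mu_n')$, with $\mu_n'$ an independent copy of $\mu_n$, in the seminorm defining $\Delta$. With Jensen's inequality this gives $E\Delta\le C_br$. Lemma 2.3 then gives $\gamma/\sqrt n\le C_br$, so $\Psi_n(\mu,b)\le C_br$. ∎

**3.2. COROLLARY.** *Suppose $d\mu'/d\mu$ and $n'/n$ both lie in $[1/K,K]$. Then $E\rho(\mu'_{n'},\mu')+1/n'$ and $E\rho(\mu_n,\mu)+1/n$ agree up to a factor depending only on $K$.*

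PROOF. An $\epsilon$-partition for $\mu$ is a $K\epsilon$-partition for $\mu'$, and variances under $\mu'$ are at most $K$ times those under $\mu$. The Sudakov–Fernique inequality gives $\Psi_{n'}(\mu',1/16)\le K^3\Psi_n(\mu,1/(16K^2))$. Apply Theorem 3.1, and then exchange the two measures. ∎

## 4. The speed $n^{-1/2}$.

Define

$$\mathcal B=\{f-\mu(f):\ f\text{ Lipschitz},\ \operatorname{osc}f+V(f)\le1\},\qquad Z=\sup_{\mathcal B}|W(f)|,\qquad z=EZ.$$

By the zero-one law and integrability of Gaussian suprema [14], either $z<\infty$ or $Z=\infty$ a.s. For Lebesgue measure on $[0,1]$, the coarea formula identifies $Z$ as the supremum of $|G(A)|/(1+e(A))$, where $A$ is a finite union of intervals and $e(A)$ counts its endpoints in $(0,1)$.

The main task is to show that a bounded Gaussian process leaves no room for large holes in the sample. We begin with a preliminary estimate.

**4.1. LEMMA.** *For every $n$,*

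$$E\int\min\big(1,d(x,\{X_1,\dots,X_n\})\big)\,d\mu(x)\le Cz/\sqrt n .$$

PROOF. Assume $z<\infty$. Let $\mathcal K$ be the class of functions with $\mu(f)=0$ and $|f(x)-f(y)|\le\min(1,d(x,y))$, and write $\|\nu\|=\sup_{\mathcal K}|\nu(f)|$. Then $\mathcal K\subset2\mathcal B$. It is enough to bound $E\|\mu_n-\mu\|$. For two probability measures, the norm of their difference is the infimal cost of a coupling, with cost function $\min(1,d)$ [7, Theorem 11.8.2].

Fix an $\epsilon$-partition. Let $\kappa_j$ be $\mu$ conditioned on the cell of $X_j$, and put $a_n=E\|n^{-1}\sum_{j\le n}\kappa_j-\mu\|$. As there are finitely many cells, $M=\sup_n\sqrt n\,a_n$ is finite.

Couple $\nu=(16n)^{-1}\sum_{j\le16n}\kappa_j$ with $\mu$, at a cost within $\eta$ of the infimum. Weight this coupling by $d\kappa_j/d\nu$ in the first coordinate, and let $\kappa_j'$ be the second marginal. Then $\sum_j\kappa'_j=16n\mu$, and the average of $\|\kappa_j-\kappa_j'\|$ has mean at most $a_{16n}+\eta$.

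Choose independently a uniform $n$-subset $I$ of the indices, and random signs $s_j$. By symmetrization,

$$a_n\le2(a_{16n}+\eta)+\frac2nE\Big\|\sum_{j\in I}s_j\kappa_j'\Big\|.$$

We have $\sum_{j\in I}\kappa_j'(f)^2\le16n\|f\|_2^2$ for every $f$. Replacing signs by normal variables and using the Sudakov–Fernique inequality bounds the last term by $Cz/\sqrt n$. Let $\eta\downarrow0$. Then $M\le M/2+Cz$, so $M\le Cz$, whatever the partition. Finally $E\|\mu_n-\mu\|\le a_n+2\epsilon$, and $\epsilon$ is arbitrary. ∎

**4.2. LEMMA.** *Let $z<\infty$, $0<b\le1/16$ and $u\ge n^{-1/2}$. Suppose that, for each finite family of Lipschitz functions $f:S\to[0,1]$, with probability at least $\frac34$ all its members satisfy*

$$W(f)\le u(1+V(f))+b\sqrt n\,\mu(f). \tag{6}$$

*Then there is an $\epsilon$-partition with $\epsilon\le C_bu/\sqrt n$ and $\tau_b\le Cu\sqrt n$.*

PROOF. Let $f_1,\dots,f_M$ be Lipschitz functions into $[0,1]$ with disjoint sets $\{f_i>0\}$. Suppose that

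$$\|f_i\|_2\ge\alpha>0,\qquad uV(f_i)+b\sqrt n\,\mu(f_i)\le t_i\|f_i\|_2 .$$

The events $\{W(f_i)\ge(t_i+1)\|f_i\|_2\}$ are independent, with probabilities at least $ce^{-t_i^2}$. Apply (6) to the family of all partial sums of the $f_i$. With probability at least $\frac34$, at most $u/\alpha$ of the events occur. By Lemma 2.1,

$$\sum_ie^{-t_i^2}\le C(1+u/\alpha). \tag{7}$$

We use this twice.

Put $r_j=4^{-j}u/\sqrt n$, $p_j=64^{-j}/n$ and $L=\{x:\mu(B(x,r_0))<p_0\}$. For $j\ge1$, let $L_j$ consist of the $x\in L$ for which $j$ is the first index with $\mu(B(x,r_j))\ge p_j$. Let $L_\infty$ be the rest of $L$.

A point of $L_\infty$ is at distance at least $r_j$ from a sample of size $\lfloor1/(2p_j)\rfloor$ with probability at least $\frac12$. Lemma 4.1 gives $\mu(L_\infty)\min(1,r_j)\le Cz\sqrt{p_j}$ for all $j\ge1$. Since $\sqrt{p_j}/r_j\to0$, we have $\mu(L_\infty)=0$.

In $L_j$ take a maximal set $y_1,\dots,y_M$ with mutual distances at least $4r_j=r_{j-1}$. It is finite, and $\mu(L_j)\le64p_jM$. Let $f_i$ be $2-d(\cdot,y_i)/r_j$ truncated to $[0,1]$. Then

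$$\|f_i\|_2\ge\sqrt{p_j},\qquad V(f_i)\le64p_j/r_j,\qquad \mu(f_i)\le64p_j .$$

So (7) applies with $\alpha=\sqrt{p_j}$ and $t_i=33$. It yields

$$\mu(L_j)\le C(p_j+u\sqrt{p_j})\le C8^{-j}u/\sqrt n .$$

Summing over $j$ gives $\mu(L)\le Cu/\sqrt n$.

Now apply Lemma 2.2 with $R=5r_0/b$. We obtain an $\epsilon$-partition with $\epsilon\le C_bu/\sqrt n$. Fix $i\ge1$ and put $v(s)=\mu(B(x_i,s))$. The monotone function $\sqrt v$ has derivative at most $2\sqrt{v(R)}/R$ at some $s\in(R/2,R)$. At that point,

$$v'(s)\le4\sqrt{v(s)v(R)}/R .$$

Let $f_i$ fall linearly from 1 to 0 as $d(\cdot,x_i)$ crosses $[s,s+\eta]$. Then $\|f_i\|_2^2\ge v(s)\ge1/n$, and for small $\eta$,

$$V(f_i)\le5\|f_i\|_2\sqrt{\lambda_i/n}\,/R,\qquad \mu(f_i)\le\|f_i\|_2\sqrt{\lambda_i/n}.$$

So (7) applies with $\alpha=n^{-1/2}$ and $t_i=2b\sqrt{\lambda_i}$. Since $4b^2\le b$, it gives $\tau_b\le Cu\sqrt n$. ∎

The next inequality loses nothing in its main term as $a\uparrow1$.

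**4.3. PROPOSITION.** *For an $\epsilon$-partition let $\delta=\sup_{\mathcal B}|(\mu_n-\mu)(\Pi f)|$. For $0<a\le1$,*

$$\rho(\mu_n,\mu)\le\delta/a+h_a+\epsilon+\mu_n(S_0).$$

PROOF. Define the probability measure $\nu$ by $\nu(f)=\mu_n(\Pi f)$. It gives each cell the same mass as $\mu_n$ does, so $\rho(\mu_n,\nu)\le\epsilon+\mu_n(S_0)$. The positive part of $a\mu-\nu$ has mass $h_a$.

Given $A$ and $r>r'>\delta/a$, take $f$ as in (4). Then

$$\begin{aligned}\nu(A)-\mu(A^r)&=(\nu-\mu)(f)-\nu(f-1_A)-\mu(1_{A^r}-f)\\&\le\delta(1+V(f))+h_a-a\mu(A^r\setminus A)\ \le\ \delta+h_a .\end{aligned}\tag{8}$$

Thus $\rho(\nu,\mu)\le\delta/a+h_a$. ∎

**4.4. THEOREM.** *For every $\mu$,*

$$z\le\liminf_{n\to\infty}\sqrt n\,E\rho(\mu_n,\mu),\qquad E\rho(\mu_n,\mu)\le C\Big(\frac z{\sqrt n}+\frac1n\Big)\quad(n\ge1).$$

*If $z=\infty$, then $\sqrt n\,\rho(\mu_n,\mu)\to\infty$ in probability.*

PROOF. Let $f\in\mathcal B$ and $r>\rho(\mu_n,\mu)$. Apply the definition of $\rho$ to the sets $\{f>t\}$ and integrate in $t$. This gives

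$$(\mu_n-\mu)(f)\le r\operatorname{osc}f+\mu(f^r-f).$$

Since $\rho(\mu_n,\mu)\to0$ a.s., (3) shows that

$$|(\mu_n-\mu)(f)|\le(1+o(1))\,\rho(\mu_n,\mu)\quad\text{a.s.} \tag{9}$$

Use the central limit theorem on finite subsets of $\mathcal B$, and let these increase to a dense set. For every continuous nondecreasing $\varphi\ge0$ we obtain

$$\liminf_nE\varphi\big(\sqrt n\,\rho(\mu_n,\mu)\big)\ge E\varphi(Z). \tag{10}$$

This proves the first and last assertions.

For the upper bound assume $z<\infty$. Functions with values in $[0,1]$ satisfy $W(f)\le Z(1+V(f))+|W(1)|\mu(f)$. So the hypothesis of Lemma 4.2 holds with $u=8z+n^{-1/2}$, once $n$ exceeds a constant depending only on $b$.

Take $b=1/16$; the smaller values of $n$ are covered by $\rho\le1$. For the resulting partition, Lemma 2.3 gives

$$E\delta\le C(z/\sqrt n+\tau_{1/16}/n)\le Cu/\sqrt n .$$

Now apply Proposition 4.3 with $a=\frac12$, together with (1). ∎

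## 5. Limit theorems.

Call $\mathcal B$ *pregaussian* if $z<\infty$ and

$$\omega(\eta)=E\sup\{|W(f-f')|:\ f,f'\in\mathcal B,\ \|f-f'\|_2\le\eta\}\longrightarrow0\quad\text{as }\eta\downarrow0 .$$

**5.1. THEOREM.** *If $\mathcal B$ is pregaussian, then $\sqrt n\,\rho(\mu_n,\mu)$ converges in law to $Z$, and $\sqrt n\,E\rho(\mu_n,\mu)\to z$.*

PROOF. Fix $\eta>0$ and $\frac12\le a<1$, and let $b=(1-a)^2/4$. There is a finite partition $\mathcal C$, with conditional expectation $\Theta$, for which $Z'=\sup_{\mathcal B}|W(f-\Theta f)|$ has mean at most $\eta$. Indeed, $\mathcal B$ is totally bounded by Sudakov's inequality, so it has a finite $\eta'$-net with $\omega(\eta')\le\eta/2$. Choose $\mathcal C$ so that $\Theta f$ is close enough to $f$ for each $f$ in the net, and recall that $I-\Theta$ is a contraction.

Put $\Xi=\max_{A\in\mathcal C}|W(1_A)|/\mu(A)$. Functions with values in $[0,1]$ satisfy

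$$W(f)\le Z'(1+V(f))+\Xi\,\mu(f).$$

For large $n$, Lemma 4.2 therefore applies with $u=8\eta$. For its partition, the last three terms in Proposition 4.3 have total mean at most $C_a\eta/\sqrt n$.

To estimate $\delta$, write

$$\Pi f=\Theta f+(\Pi-I)\Theta f+\Pi(f-\Theta f).$$

By Lemma 2.3, the third summand contributes at most $C\eta/\sqrt n$ to $E\delta$. The second contributes at most $n^{-1/2}\sum_{A\in\mathcal C}\|\Pi1_A-1_A\|_2$. This is $o(n^{-1/2})$, because $\epsilon\to0$ and bounded Lipschitz functions are dense in $L^2(\mu)$. The first summand is finite-dimensional. Its contribution, multiplied by $\sqrt n$, is bounded in mean square and converges in law to $\sup_{\mathcal B}|W(\Theta f)|\le Z+Z'$.

Thus, for nondecreasing 1-Lipschitz $\varphi\ge0$,

$$\limsup_nE\varphi\big(\sqrt n\,\rho(\mu_n,\mu)\big)\le E\varphi(Z/a)+C_a\eta .$$

Let $\eta\downarrow0$ and then $a\uparrow1$, and compare with (10). ∎

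The almost sure result needs no continuity.

**5.2. THEOREM.** *If $z<\infty$, then with probability 1*

$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\rho(\mu_n,\mu)=\sigma,\qquad\text{where }\sigma=\sup_{f\in\mathcal B}\|f\|_2 .$$

PROOF. The lower bound follows from (9) and the Hartman–Wintner law.

For the upper bound fix $\frac12<a<1$, and put $b=(1-a)^2/4$ and $n_l=\lceil a^{-l}\rceil$. For large $l$, use throughout the block $n_l\le n\le n_{l+1}$ the partition which Lemma 4.2 gives for $n_l$ and $u=8z+1$. Apply Proposition 4.3 with $a^3$ in place of $a$.

For large $l$ we have $\mu_n\ge a^2\mu_{n_l}$ in the block. So $h_{a^3}$ at time $n$ is at most $h_a$ at time $n_l$. By (1), the latter multiplied by $n_l$ has mean and variance $O(\sqrt{n_l})$. The same is true of the number of the first $n_{l+1}$ points which fall in $S_0$. Chebyshev's inequality and the Borel–Cantelli lemma show that the last three terms of Proposition 4.3 are a.s. $O(n^{-1/2})$.

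It remains to bound $Y_n=n\delta=\sup_{\mathcal B}|\sum_{j\le n}\Pi f(X_j)|$. The summands are centered, are bounded by 1, and have variance at most $\sigma^2$. Put $N=n_{l+1}\le2n_l$. By Lemma 2.3, $EY_N\le2EY_{n_l}=O(\sqrt N)$.

Bousquet's inequality [3] states that $Y_N$ exceeds

$$s=EY_N+\sqrt{2x(N\sigma^2+2EY_N)}+x/3$$

with probability at most $e^{-x}$. By Ottaviani's inequality,

$$\Pr\Big(\max_{n\le N}Y_n>s+2EY_N\Big)\le2e^{-x}.$$

With $x=a^{-1}\log\log N$ these probabilities are summable in $l$. The upper limit in the theorem is therefore at most $a^{-5}\sigma$. Let $a\uparrow1$. ∎

## 6. The isoperimetric case.

Let $\rho_\infty$ be defined as $\rho$ is, but without the additive $r$. This is the $\infty$-Wasserstein distance, and $\rho\le\rho_\infty$. Write $\mu^+(A)=\liminf_{r\downarrow0}\mu(A^r\setminus A)/r$. We say that $\mu$ satisfies $I(k,K)$, where $k\ge1$, if

$$\mu(A)^{1-1/k}\le K\mu^+(A)\quad\text{for all Borel }A\text{ with }0<\mu(A)\le\tfrac12 .$$

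**6.1. THEOREM.** *If $\mu$ satisfies $I(k,K)$, then for $n\ge2$*

$$E\rho_\infty(\mu_n,\mu)\le C_kK\times\begin{cases}n^{-1/2},&k<2,\\ n^{-1/2}(\log n)^{3/2},&k=2,\\ (\log n/n)^{1/k},&k>2.\end{cases}$$

*If $k<2$, then $\mathcal B$ is pregaussian, so Theorems 5.1 and 5.2 apply.*

Rescaling the metric, we assume $K=1$. By (3) and Fatou's lemma, $V(f)\ge\int\mu^+(f>t)\,dt$; compare [1]. This has two consequences:

$$V(f)\ge\mu(f=1)^{1-1/k}\quad\text{if }0\le f\le1,\ \ \mu(f=1)>0,\ \ \mu(f>0)\le\tfrac12, \tag{11}$$

$$\|f-\Pi f\|_1\le2\|f-\operatorname{med}f\|_1\le4V(f)\quad\text{for every conditional expectation }\Pi. \tag{12}$$

For $x$ in the support of $\mu$, the function $v(r)=\mu(B(x,r))$ satisfies $v'\ge v^{1-1/k}$ almost everywhere on $\{v\le\frac12\}$. Hence

$$\mu(B(x,r))\ge\min\big(\tfrac12,(r/k)^k\big). \tag{13}$$

The same argument shows that $v(k)>\frac12$, so the support has diameter at most $2k$.

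On a cube, one family of dyadic partitions approximates all functions with $V(f)\le1$. We have no such family here. Instead we fit the partitions to the *law* of the maximizing function.

**6.2. LEMMA.** *Let $f$ be chosen at random from a finite set of bounded Lipschitz functions with $V(f)\le1$, and let $0<p\le\frac12$. There is a nonrandom partition into cells of mass at least $p$ such that $E\|f-\Pi f\|_1\le C_kp^{1/k}$.*

PROOF. Put $D(x,y)=E|f(x)-f(y)|$ and $w=E|\nabla f|$. Then $D$ is a bounded pseudometric, at most a constant multiple of $d$, and $\mu(w)\le1$. Any function which is 1-Lipschitz for $D$ has slope at most $w$. Write $B_D$ for open $D$-balls, and let

$$R(x)=\inf\{r>0:\mu(B_D(x,r))\ge p\}.$$

This function is 1-Lipschitz for $D$. We first show that $\mu(R)\le C_kp^{1/k}$.

Let $s$ be an integer power of 2. Let $U$ be the part of the support where $s\le R<2s$, and let $U'=\{s/2<R<4s\}$. Put $r_j=4^{-j}s/2$ and $p_j=8^{-kj}p$. For $x\in U$ there is, by (13), a first $j$ with $\mu(B_D(x,r_j))\ge p_j$, and this $j$ is at least 1. Split $U$ into sets $U_j$ accordingly.

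Take a maximal set $y_1,\dots,y_M$ in $U_j$ with mutual $D$-distances at least $4r_j$. Then $\mu(U_j)\le8^kp_jM$. The balls $B_D(y_i,2r_j)$ are disjoint, lie in $U'$, and have mass at most $\frac12$. Apply (11) to each function $3-2D(\cdot,y_i)/r_j$, truncated to $[0,1]$, and sum over $i$:

$$Mp_j^{1-1/k}\le\frac2{r_j}\int_{U'}w\,d\mu .$$

It follows that

$$s\,\mu(U_j)\le4\cdot8^k\,2^{-j}p^{1/k}\int_{U'}w\,d\mu .$$

Sum over $j$ and then over $s$. Each point lies in at most three of the sets $U'$, so $\mu(R)\le C_kp^{1/k}$.

Now put $R'=R+p^{1/k}$. Choose points $x_1,x_2,\dots$ successively so that the balls $B_D(x_i,2R'(x_i))$ are disjoint. At each step take a point at which $R'$ is at most twice its infimum over the available points. The process stops, since each ball has mass at least $p$.

Given $x$, consider the first chosen ball which meets $B_D(x,2R'(x))$. Its center has $R'(x_i)\le2R'(x)$, so $D(x,x_i)\le6R'(x)$. Assign every point $x$ to a $D$-nearest center $c(x)$. The cell of $x_i$ contains $B_D(x_i,R'(x_i))$, and so has mass at least $p$. Finally,

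$$E\|f-\Pi f\|_1\le2E\|f-f\circ c\|_1\le12\mu(R')\le C_kp^{1/k}.\qquad∎$$

PROOF OF THEOREM 6.1. Let $J$ be the largest integer with $2^{-J}\ge16\log n/n$. We may assume $J\ge1$, since the diameter bound covers small $n$. By (13) and Lemma 2.2, there is a partition with $S_0$ null whose other cells have mass at least $2^{-J}$ and diameter at most $\epsilon=4k2^{-J/k}$. Denote its conditional expectation by $\Pi_{J+1}$, and put

$$\delta'=\sup_{V(f)\le1}|(\mu_n-\mu)(\Pi_{J+1}f)| .$$

Chernoff's bound gives $h_{1/2}=0$ outside an event of probability $1/n$. When $h_{1/2}=0$, the computation (8), with $\delta'V(f)$ in place of $\delta(1+V(f))$, gives $\rho_\infty(\mu_n,\mu)\le2\delta'+\epsilon$. Thus

$$E\rho_\infty(\mu_n,\mu)\le2E\delta'+\epsilon+2k/n. \tag{14}$$

Choose $f$ to attain $\delta'$ within an arbitrarily small error. It can be taken to depend only on the cell counts, so it has finitely many possible values. For $1\le j\le J$ let $\Pi_j$ be given by Lemma 6.2 with $p=2^{-j}$, and let $\Pi_0f=\mu(f)$. With $T_j=\Pi_{J+1}\Pi_J\cdots\Pi_j$,

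$$\Pi_{J+1}f-\mu(f)=\sum_{j=0}^JT_{j+1}(f-\Pi_jf). \tag{15}$$

For a cell $A$ of $\Pi_{j+1}$ put $\phi_A=T_{j+1}1_A/\mu(A)$. These nonrandom functions have mean 1 and values in $[0,2^{j+1}]$, and there are at most $2^{j+1}$ of them. The integral of the $j$th term of (15) against $\mu_n-\mu$ is at most $\xi_j\zeta_j$ in absolute value, where

$$\xi_j=\max_A|(\mu_n-\mu)(\phi_A)|,\qquad \zeta_j=\|f-\Pi_jf\|_1 .$$

Let $q=j+2$. Since $q2^j\le Cn$, Bernstein's inequality gives $(E\xi_j^q)^{1/q}\le C\sqrt{q2^j/n}$. By (12) and Lemma 6.2, $\zeta_j\le4$ and $E\zeta_j\le C_k2^{-j/k}$. So the norm of $\zeta_j$ for the conjugate exponent of $q$ is also at most $C_k2^{-j/k}$. Hölder's inequality gives

$$E\delta'\le\frac{C_k}{\sqrt n}\sum_{j=0}^J\sqrt{j+1}\;2^{j(1/2-1/k)} .$$

Together with (14), this proves the three bounds.

Now let $k<2$. Take a finite set of functions $(f_1-f_2)/2$, with $f_1,f_2\in\mathcal B$ and $\|f_1-f_2\|_2\le\eta$. Let $f$ be a member maximizing $|W(f)|$, and construct $\Pi_j$ for all $j$ from its law. Use (15) with the identity in place of $\Pi_{J+1}$, and with $W$ in place of $\mu_n-\mu$.

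The term $j=J$ is now $f-\Pi_Jf$. For each of the finitely many values of $f$ it tends to 0 in $L^2(\mu)$ as $J\to\infty$, so its contribution vanishes. For the other terms, $(E\xi_j^q)^{1/q}\le C\sqrt{q2^j}$, and in addition $\zeta_j\le\eta$. Hence

$$\omega(\eta)\le C_k\sum_{j\ge0}\sqrt{j+1}\;2^{j/2}\min(\eta,2^{-j/k}).$$

The series converges and tends to 0 with $\eta$. Since $z\le\omega(1)$, the class $\mathcal B$ is pregaussian. ∎

The bound for $k>2$ cannot be improved, and the speed $n^{-1/2}$ can fail under $I(2,K)$, as the first part of the next result shows for the cube and the square. The second part shows that the isoperimetric hypothesis for $k<2$ is close to necessary for $\rho_\infty$.

**6.3. PROPOSITION.** *(a) If $k\ge2$ and $\mu(B(x,r))\le K'r^k$ for all $x$ and $r$, then $E\rho(\mu_n,\mu)\ge c_{k,K'}(\log n/n)^{1/k}$ for large $n$.*

*(b) If $E\rho_\infty(\mu_n,\mu)\le Mn^{-1/2}$ for all $n$, then $\mu$ satisfies $I(2,CM)$.*

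PROOF. (a) If $\epsilon\le c_{k,K'}(\log n/n)^{1/k}$ with a small enough constant, then every $\epsilon$-partition has $\lambda_i\le(\log n)/k$ for $i\ge1$. For large $n$ it then has at least $n/(2\log n)$ cells, so

$$\tau_{1/16}/n\ge n^{-1/(16k)}/(2\log n)\ge(\log n/n)^{1/k}.$$

Apply Theorem 3.1.

(b) For $r>\rho_\infty(\mu_n,\mu)$ we have $(\mu_n-\mu)(f)\le\mu(f^r-f)$. By (3) and the central limit theorem, $\|f-\mu(f)\|_2\le CMV(f)$ for bounded Lipschitz $f$. Apply this to the functions (4), and let $r\downarrow0$ along a sequence attaining $\mu^+(A)$. ∎

A compact Ahlfors $k$-regular space, $k>1$, with a $(1,1)$-Poincaré inequality satisfies $I(k,K)$ for some $K$. This follows from the Sobolev inequality of [10] and (4). Such spaces exist for every $k>1$ [13]. On them, $E\rho(\mu_n,\mu)$ has exact order $(\log n/n)^{1/k}$ if $k>2$. If $1<k<2$, both the limit law and the law of the iterated logarithm hold. Dudley's classical case thus extends to spaces of every dimension in $[1,2)$.

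## REFERENCES

[1] BOBKOV, S. G. and HOUDRÉ, C. (1997). Some connections between isoperimetric and Sobolev-type inequalities. *Mem. Amer. Math. Soc.* **129**, no. 616.

[2] BOBKOV, S. and LEDOUX, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**, no. 1259.

[3] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[4] CHENG, X., OTTO, F., PALMIERI, M. and WACHTEL, A. (2026). A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

[5] DING, J. and WIRTH, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* **172** 1781–1811.

[6] DUDLEY, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

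[7] DUDLEY, R. M. (2002). *Real Analysis and Probability*. Cambridge Univ. Press.

[8] GARCÍA TRILLOS, N. and SLEPČEV, D. (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* **67** 1358–1383.

[9] GINÉ, E. and ZINN, J. (1986). Empirical processes indexed by Lipschitz functions. *Ann. Probab.* **14** 1329–1338.

[10] HAJŁASZ, P. and KOSKELA, P. (2000). Sobolev met Poincaré. *Mem. Amer. Math. Soc.* **145**, no. 688.

[11] KELNER, J. A., LEE, J. R., PRICE, G. N. and TENG, S.-H. (2011). Metric uniformization and spectral bounds for graphs. *Geom. Funct. Anal.* **21** 1117–1143.

[12] KERSTING, G. D. (1978). Die Geschwindigkeit der Glivenko–Cantelli-Konvergenz gemessen in der Prohorov-Metrik. *Math. Z.* **163** 65–102.

[13] LAAKSO, T. J. (2000). Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geom. Funct. Anal.* **10** 111–123.

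[14] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[15] LEIGHTON, T. and RAO, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* **46** 787–832.

[16] LEIGHTON, T. and SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

[17] MASSART, P. (1988). About the Prohorov distance between the uniform distribution over the unit cube in $\mathbb R^d$ and its empirical measure. *Probab. Theory Related Fields* **79** 431–450.

[18] PEYRE, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* **24** 1489–1501.

[19] SHOR, P. W. and YUKICH, J. E. (1991). Minimax grid matching and empirical measures. *Ann. Probab.* **19** 1338–1348.

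[20] TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[21] WEED, J. and BACH, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* **25** 2620–2648.

[22] YUKICH, J. E. (1989). Optimal matching and empirical measures. *Proc. Amer. Math. Soc.* **107** 1051–1059.
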